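# How Much Model Mismatch Can Policy Gradients Tolerate? Exact Thresholds and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Westenbroek, Levy and Fridovich-Keil estimate policy gradients by evaluating the derivatives of an approximate model along real trajectories. Their main theorem assumes a stability bound for both the model and the real system, and they ask how much mismatch is possible before the bias explodes. We remove the stability assumption on the real system and answer this question exactly in the worst case. Suppose the model's closed loop has overshoot $M$ and rate $\alpha<1$, and its Jacobians have error at most $\delta$. Then the worst-case bias is linear in the horizon $T$ if $\delta(\delta+M\alpha)<1-\alpha$, quadratic at equality, and exponential otherwise. We also find the exact threshold when stability is certified by a contraction metric. In every regime we determine the worst-case bias, variance and smoothness up to constants. Under the original hypotheses, the stable-regime variance bound for $N$ rollouts falls from $T^2/N$ to $1/N$ if the initial state has a logarithmic moment. The unstable-regime Hessian bound falls from $T^4\alpha^{3T}$ to $\alpha^{2T}$.

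## 1 Introduction

A rough physical model can save a great deal of hardware data in robot learning. In the method of Westenbroek, Levy and Fridovich-Keil [1], the model supplies both a tracking controller and the Jacobians used to differentiate through real rollouts. Theorem 1 of [1] bounds the bias and variance of the resulting estimator and the Hessian of the objective. The bounds are polynomial in the horizon when the closed loop is stable.

That theorem assumes that the controller also stabilizes the real system, whose Jacobians are unknown. The designer typically has only a stability certificate for the model and a bound on the model's error. Finding the largest error that keeps the bias under control is left open in [1]. The theorem also comes without matching lower bounds.

This paper makes the following contributions.

- We find the exact worst-case mismatch threshold from the model's certificate alone. The main step is a sharp, dimension-free perturbation inequality for products of matrices (Lemma 1).
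- We prove bias, variance and smoothness bounds that hold uniformly below, at and above the threshold. Under the hypotheses of [1], they improve four of the nine bounds in that theorem and correct a fifth.
- We match every bound with a two-dimensional example. The bias lower bound applies to every estimator that uses only the model and on-policy rollouts.

## 2 Related Work

Differentiating a model along real trajectories goes back at least to [2, 3]. Lin et al. [4] bound the effect of model error on online policy updates, assuming that the true system contracts when its parameters are known. Nguyen and Cui [5] bound truncation and solver errors in policy gradients for known stable dynamics. Qu et al. [6] give a sufficient smallness condition on nonlinear perturbations of a stable linear model. None of these works determines a threshold.

Like [1], the smoothness bounds for unrolled dynamics in [7, 8] grow with the cube of the state sensitivity in the unstable regime. Our variance bound uses the familiar idea that contracting systems and their derivatives forget the initial state [6, 9]. The telescoping identity in our bias bound is the one used in [1].

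The standard Grönwall argument shows that perturbations of size $\delta$ raise the rate $\alpha$ to at most $\alpha+M\delta$ (see, for example, [10]). The small-gain argument gives stability when $\delta(1-\alpha+M\alpha)<1-\alpha$. We show that neither is sharp for any $M>1$. For a single known linear system, stability radii and the rank-one perturbations attaining them are classical [11], and our example uses that construction.

Lemma 1 uses a loop transformation in the spirit of Zames [12]. To our knowledge its conclusion is new even for constant matrices. Lemma 2 is a quadratic Lyapunov argument for contraction metrics [13]. Its constant $(M+M^{-1})/2$ also appears in numerical-radius bounds for operators similar to contractions [14]. Converting an overshoot bound into a metric can cost a factor that grows with the dimension [15], so we treat the two certificates separately.

## 3 Problem Formulation

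We use the setting of [1]. The real dynamics and the model are maps $F,\hat F:\mathcal X\times\mathcal U\to\mathcal X$, where $\mathcal X\subseteq\mathbb R^n$ and $\mathcal U\subseteq\mathbb R^m$. A policy with parameter $\theta$ in an open set $\Theta\subseteq\mathbb R^p$ generates $u_t=\pi_t^\theta(x_t)$ and $x_{t+1}=F(x_t,u_t)$. For a horizon $T\ge2$, the objective is
$$
\mathcal J_T(\theta)=\mathbb E_{x_0\sim D}\,J_T(\theta;x_0),\qquad J_T(\theta;x_0)=\sum_{t=0}^T R_t(x_t),
$$
which we assume is finite. All norms are Euclidean or induced by the Euclidean norm. We keep the first two assumptions of [1].

**(A1)** The maps $R_t$, $F$, $\hat F$ and $(x,\theta)\mapsto\pi_t^\theta(x)$ are $C^2$ near their domains. On their domains, their first and second partial derivatives have norm at most $L$. We write $\kappa\in[0,L]$ for a bound on the feedback gain $\|\partial_x\pi_t^\theta\|$.

**(A2)** We have $\|\partial_xF-\partial_x\hat F\|\le\Delta$ and $\|\partial_uF-\partial_u\hat F\|\le\Delta$. Without loss of generality, $0<\Delta\le2L$.

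## 4 The Gradient Estimator and Three Stability Certificates

**The estimator.** Along a real trajectory, put
$$
A_t^{cl}=\partial_xF+\partial_uF\,\partial_x\pi_t^\theta,\qquad
\Gamma_t=\partial_uF\,\partial_\theta\pi_t^\theta,\qquad
\Phi_{t,s}=A_{t-1}^{cl}\cdots A_s^{cl},
$$
with $\Phi_{s,s}=I$. Define $\hat A_t^{cl}$, $\hat\Gamma_t$ and $\hat\Phi_{t,s}$ by differentiating $\hat F$ at the same points. The true gradient and its estimate are
$$
\nabla J_T(\theta;x_0)=\sum_{0\le s<t\le T}\nabla R_t(x_t)\Phi_{t,s+1}\Gamma_s,\qquad
\hat g(x_0)=\sum_{0\le s<t\le T}\nabla R_t(x_t)\hat\Phi_{t,s+1}\hat\Gamma_s. \tag{1}
$$
Let $\hat g_T^N$ be the average of $\hat g$ over $N$ independent initial states, and let $\bar g_T=\mathbb E\hat g_T^N$. By (A1) and (A2),
$$
\|A_t^{cl}-\hat A_t^{cl}\|\le\delta:=(1+\kappa)\Delta,\qquad \|\Gamma_t-\hat\Gamma_t\|\le L\Delta. \tag{2}
$$

**The certificates.** Fix $M\ge1$ and $\alpha>0$. We consider three alternative conditions, each imposed for all $x_0$ and $\theta$.

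- **(O) Overshoot bound.** $\|\hat\Phi_{t,s}\|\le M\alpha^{t-s}$ for all $s\le t$.
- **(C) Contraction metric.** There are symmetric matrices $I\preceq W_t\preceq M^2I$, which may depend on the trajectory, with $(\hat A_t^{cl})^\top W_{t+1}\hat A_t^{cl}\preceq\alpha^2W_t$.
- **(S) Shared bound.** $\max\{\|\Phi_{t,s}\|,\|\hat\Phi_{t,s}\|\}\le M\alpha^{t-s}$ for all $s\le t$.

Both (C) and (S) imply (O). Neither (O) nor (C) involves a derivative of $F$. Condition (S) is the third assumption of [1], up to an index shift that rescales $M$. (The exponent is printed there with the opposite sign; we follow the sign used in its proofs.)

To each certificate we attach a rate:
$$
r=\begin{cases}
\tfrac12\Big(\alpha+\sqrt{\alpha^2+4\delta(\delta+M\alpha)}\Big)&\text{under (O)},\\[1mm]
\sqrt{(\alpha+M\delta)(\alpha+\delta/M)}&\text{under (C)},\\[1mm]
\alpha&\text{under (S)}.
\end{cases} \tag{3}
$$
The first rate is the positive root of $r(r-\alpha)=\delta(\delta+M\alpha)$. The first two both lie in $[\alpha+\delta,\alpha+M\delta]$.

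We write $h_t(z)=\sum_{k=0}^{t-1}z^k$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $L$, $M$ and $\alpha$.

## 5 How Mismatch Makes Gradients Explode

The following planar system turns out to be a worst case for all three quantities.

**Running Example.** Choose the model's closed-loop matrix $X$ and a unit vector $c$ according to the certificate:
$$
\text{(O):}\quad X=\alpha\begin{pmatrix}1&\sqrt{M^2-1}\\0&0\end{pmatrix},\qquad c=\frac1M\begin{pmatrix}1\\ \sqrt{M^2-1}\end{pmatrix};
$$
$$
\text{(C):}\quad X=\alpha\begin{pmatrix}0&M\\1/M&0\end{pmatrix},\qquad c=\frac1{\sqrt{1+M^2}}\begin{pmatrix}1\\M\end{pmatrix}.
$$
The first matrix has $\|X^k\|=M\alpha^k$ for $k\ge1$. The second has $X^\top WX=\alpha^2W$ for $W=\operatorname{diag}(1,M^2)$. Both satisfy $c^\top X=\alpha c^\top$.

**Proposition 1.** *In both cases there are unit vectors $v,w$ such that $A=X+\delta wv^\top$ satisfies*
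$$
Av=rv,\qquad w^\top A=rw^\top,\qquad \gamma:=c^\top v\ge\frac1{2M}. \tag{4}
$$

The proof is in Appendix A.1. Take $\mathcal X=\mathbb R^2$, inputs $u=(u',u'')\in\mathbb R^2\times\mathbb R$, and
$$
\pi_t^\theta(x)=(\kappa x,\theta),\qquad
\hat F(x,u)=(X-\kappa I)x+u'+u''v,\qquad
F(x,u)=\hat F(x,u)+\eta\,wv^\top(x+u').
$$
With $\eta=\Delta$, the real closed loop is $x_{t+1}=Ax_t+\theta v$. Also $\hat A_t^{cl}=X$ and $\Gamma_t=\hat\Gamma_t=v$.

For certificate (S), take instead $X=\alpha I$, $c=v=w=e_1$ and $\eta=0$. Then $A=X$, and (4) still holds.

### 5.1 Growth of the Bias

Let $R_t(x)=c^\top x$. Under (O) or (C), equations (1) and (4) give, for every $x_0$ and $\theta$,
$$
|\nabla J_T-\hat g|=\gamma\sum_{k=1}^{T-1}(T-k)\,(r^k-r_-^k), \tag{5}
$$
where $r_-=\alpha$.

Under (S), and for this calculation only, take $\eta=-\min\{\Delta,\alpha/(1+\kappa)\}$. The real closed-loop matrix becomes $\operatorname{diag}(r_-,\alpha)$ with $r_-=\alpha-\min\{\delta,\alpha\}$. Thus (S) holds, and so does (5).

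### 5.2 Growth of the Variance

Let $R_t(x)=\log\cosh(c^\top x)$ and $\theta=0$. Let $x_0=\pm\sigma v$ with equal probabilities, where $\sigma\ge1$. Then $x_t=\pm\sigma r^tv$, so $\bar g_T=0$ and
$$
\mathbb E|\hat g_T^N-\bar g_T|^2=\frac{\gamma^2}{N}\Big(\sum_{t=1}^T\tanh(\gamma\sigma r^t)\,h_t(\alpha)\Big)^2. \tag{6}
$$

### 5.3 Growth of the Curvature

Let $R_t(x)=w^\top x$. Add the term $\chi(v^\top x)w$ to $F$, where
$$
\chi(0)=0,\qquad \chi'(y)=\epsilon\big(\tanh(y/\epsilon)-1\big),\qquad 0<\epsilon\le\tfrac12\min\{\Delta,\alpha\}.
$$
Then $-2\epsilon\le\chi'\le0$, $|\chi''|\le1$ and $\chi''(0)=1$. Since $|\eta+\chi'|\le\Delta$, assumption (A2) is preserved. The certificate is preserved too: the model is unchanged, and under (S) the real Jacobian is $\operatorname{diag}(\alpha+\chi',\alpha)$.

At $x_0=0$ and $\theta=0$ the state stays at the origin. Put $A_\epsilon=A-\epsilon wv^\top$. The first and second $\theta$-derivatives of the state start at zero and satisfy
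$$
\xi_{t+1}=A_\epsilon\xi_t+v,\qquad \zeta_{t+1}=A_\epsilon\zeta_t+(v^\top\xi_t)^2w.
$$
Hence, by (4), for fixed $T$,
$$
\partial_\theta^2J_T=\sum_{t=1}^Tw^\top\zeta_t\ \longrightarrow\ \sum_{t=1}^{T-1}h_{T-t}(r)\,h_t(r)^2\qquad\text{as }\epsilon\to0. \tag{7}
$$

## 6 The Exact Tolerance of Low-Level Feedback

Define the effective horizon $\tau=\min\{T,|1-r|^{-1}\}$, with $\tau=T$ when $r=1$.

Let $d(x,x')$ be the infimum of the lengths of piecewise $C^1$ paths from $x$ to $x'$ in $\mathcal X$, or $\infty$ if there is no such path. For convex $\mathcal X$ this is $\|x-x'\|$. When $r<1$, let $x_0,x_0'$ be independent samples from $D$ and set
$$
\Lambda^2=\mathbb E\left[\min\Big\{T,\ \frac{\log(2+d(x_0,x_0'))}{1-r}\Big\}^2\right].
$$
We always have $\Lambda\le T$. If $\mathbb E\log^2(2+d(x_0,x_0'))<\infty$, then $\Lambda$ is bounded independently of $T$. On a convex state space this covers every $D$ with a finite moment of some positive order.

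**Theorem 1.** *Assume (A1), (A2) and one of (O), (C), (S), and let $r$ be the corresponding rate in (3).*

*(a) For every $\theta$, we have $\|\Phi_{t,s}\|\le Mr^{t-s}$ along every trajectory. The bias satisfies*
$$
\|\nabla\mathcal J_T-\bar g_T\|\lesssim\mathsf B:=\begin{cases}
\tau^2r^T\min\{1,T\Delta\}&\text{if }r>1,\\
T^2\min\{1,T\Delta\}&\text{if }r=1,\\
T\tau\min\{1,\tau\Delta\}&\text{if }r<1.
\end{cases}
$$
*The variance and the Hessian satisfy*
$$
\mathbb E\|\hat g_T^N-\bar g_T\|^2\lesssim\frac1N\begin{cases}
\alpha^{2T}&\text{if }\alpha>1,\\
T^4&\text{if }\alpha=1,\\
T^2&\text{if }\alpha<1\le r,\\
\Lambda^2&\text{if }r<1,
\end{cases}
\qquad
\|\nabla^2\mathcal J_T\|\lesssim\mathsf H:=\begin{cases}
\tau^4r^{2T}&\text{if }r>1,\\
T^4&\text{if }r=1,\\
T\tau^3&\text{if }r<1.
\end{cases}
$$

*(b) All of these bounds are optimal. Suppose $L\ge2+M\alpha+\kappa+\Delta$. For each certificate, each bound, and all $T$ and $N$, there is an instance with $n=2$ and $p=1$ for which the bound holds with $\gtrsim$. For the variance, $D$ can be uniform on two points at any prescribed distance of at least $2$.*

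The proof is in Appendix A.2. The rate $r$ increases strictly with $\Delta$ under (O) and (C), so solving $r=1$ answers the question of [1].

**Corollary 1.** *Let $\alpha<1$ and $\mu=(M+M^{-1})/2$, and put*
$$
\Delta_*=\frac{\sqrt{M^2\alpha^2+4(1-\alpha)}-M\alpha}{2(1+\kappa)}\ \ \text{under (O)},\qquad
\Delta_*=\frac{\sqrt{\mu^2\alpha^2+1-\alpha^2}-\mu\alpha}{1+\kappa}\ \ \text{under (C)}.
$$
*Fix $\Delta$, and fix $L$ as in Theorem 1(b). As $T\to\infty$, the worst-case bias has order $T$ if $\Delta<\Delta_*$, order $T^2$ if $\Delta=\Delta_*$, and order $r^T$ with $r>1$ if $\Delta>\Delta_*$.*

For instance, take $M=4$ and $\alpha=1/2$. The Grönwall argument certifies $\delta<0.125$ and the small-gain argument certifies $\delta<0.2$. The exact limits are about $0.225$ under (O) and $0.308$ under (C).

**Comparison under the original hypotheses.** Under (S), with $\alpha$ fixed, the bounds of [1] change as follows.

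| | Bias | Variance | Hessian |
|---|---|---|---|
| $\alpha>1$ | $T^2\alpha^T\Delta\ \to\ \alpha^T\min\{1,T\Delta\}$ | $T^4\alpha^{2T}/N\ \to\ \alpha^{2T}/N$ | $T^4\alpha^{3T}\ \to\ \alpha^{2T}$ |
| $\alpha=1$ | $T^2\Delta\ \to\ T^2\min\{1,T\Delta\}$ | $T^4/N$ is optimal | $T^4$ is optimal |
| $\alpha<1$ | $T\Delta$ is optimal | $T^2/N\ \to\ \Lambda^2/N$ | $T$ is optimal |

The bias entry at $\alpha=1$ is a correction. Taking $\Delta=1/T$ in (5) shows that $CT^2\Delta$ cannot hold with $C$ independent of $\Delta$. Lemma 2 in the appendix of [1] gives $T^3\Delta$, which is consistent with our bound.

**Remark 1 (other estimators).** In Section 5.1, take $x_0=0$ and $\theta=0$. Every rollout is identically zero, both for the given $F$ and for the admissible alternative $F=\hat F$. The two true gradients differ by (5). Any estimator that sees only the model, policy, rewards and on-policy rollouts therefore has bias $\gtrsim\mathsf B$ on one of the two systems.

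**Remark 2 (certifying the model offline).** Condition (O) concerns model Jacobians along real trajectories. One can use the model's own trajectories at an extra cost. Suppose that $\mathcal X$ is convex, $\alpha<1$ and $\|F-\hat F\|\le\varepsilon$. Suppose also that the overshoot bound holds along model trajectories from every state and starting time.

The model's flow over $k$ steps is then $M\alpha^k$-Lipschitz. By telescoping, the real and model trajectories from $x_0$ stay within $M\varepsilon/(1-\alpha)$ of each other. Let $L'$ be a Lipschitz constant of the model's closed-loop Jacobian. Both $A_t^{cl}$ and $\hat A_t^{cl}$ lie within $\delta'=\delta+L'M\varepsilon/(1-\alpha)$ of the Jacobian on the model trajectory. Lemma 1 then gives (S), with $\alpha$ replaced by the first rate in (3) evaluated at $\delta'$. We do not claim that this variant is sharp.

## 7 Limitations

The thresholds are exact over all systems with the given constants. A particular model, or a mismatch with known structure, may tolerate more. We have not optimized how the prefactors depend on $L$, $M$ and $\alpha$. The Hessian example depends on $T$ through $\epsilon$, whereas the bias and variance examples do not.

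As in [1], the dynamics are deterministic, and the horizon-free variance bound relies on this. Remark 1 does not cover methods that inject exploratory inputs to learn the Jacobians, such as [16].

## A Proofs

Section A.1 verifies the running example. Section A.2 derives Theorem 1 from three lemmas, which are proved in Section A.3.

### A.1 Proof of Proposition 1

Put $\nu=M\alpha$ under (O) and $\nu=(M+M^{-1})\alpha$ under (C). The determinant of $rI-X$ is $r(r-\alpha)$ in the first case and $r^2-\alpha^2$ in the second. By (3), it equals $\delta(\delta+\nu)$ in both.

Direct calculation gives the squared Frobenius norm
$$
\|rI-X\|_F^2=2\det(rI-X)+\nu^2=\delta^2+(\delta+\nu)^2.
$$
The singular values of $rI-X$ are therefore $\delta$ and $\delta+\nu$. Choose unit vectors with $(rI-X)v=\delta w$ and $(rI-X)^\top w=\delta v$. These equations give $Av=rv$ and $w^\top A=rw^\top$.

Under (O), $X=M\alpha\,e_1c^\top$, so
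$$
M\alpha|c^\top v|=\|Xv\|=\|rv-\delta w\|\ge r-\delta\ge\alpha.
$$
After changing the signs of $v$ and $w$ if necessary, $\gamma\ge1/M$.

Under (C), the matrix $(rI-X)^{-1}=\sum_{k\ge0}r^{-k-1}X^k$ has nonnegative entries. By Perron–Frobenius, its top left singular vector $v$ can be chosen nonnegative. Hence $\gamma\ge(1+M^2)^{-1/2}\ge1/(2M)$. ∎

### A.2 Proof of the Main Result

Note that $\alpha\le r\lesssim1$. We abbreviate $h_t=h_t(r)$.

**Transition matrices.** The bound $\|\Phi_{t,s}\|\le Mr^{t-s}$ is assumed under (S). Under (O) and (C) it follows from (2) together with Lemma 1 and Lemma 2, respectively. In all three cases we also have $\|\hat\Phi_{t,s}\|\le M\alpha^{t-s}\le Mr^{t-s}$.

**Bias.** Fix $s<t$ and put $k=t-s-1$. Telescoping gives
$$
\Phi_{t,s+1}-\hat\Phi_{t,s+1}=\sum_{j=s+1}^{t-1}\Phi_{t,j+1}(A_j^{cl}-\hat A_j^{cl})\hat\Phi_{j,s+1}.
$$
The norm of this difference is at most $kM^2\delta r^{k-1}$, and also at most $2Mr^k$. Using (2) and $\|\Gamma_s\|,\|\hat\Gamma_s\|\le L^2$, we get
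$$
\|\Phi_{t,s+1}\Gamma_s-\hat\Phi_{t,s+1}\hat\Gamma_s\|\lesssim r^k\min\{1,(k+1)\Delta\}.
$$
There are $T-k$ pairs $(s,t)$ with a given $k$. By (1) and Lemma 3, $\|\nabla J_T-\hat g\|\lesssim\mathsf B$ for every $x_0$. Taking expectations gives the claim. Here and for the Hessian, differentiation commutes with the expectation because the derivatives are bounded uniformly in $x_0$ and $\theta$.

**Variance.** By independence,
$$
\mathbb E\|\hat g_T^N-\bar g_T\|^2=\frac1{2N}\,\mathbb E\|\hat g(x_0)-\hat g(x_0')\|^2. \tag{8}
$$
By (1), $\|\hat g\|\lesssim\sum_{t=1}^Th_t(\alpha)$. This sum has order $\alpha^T$, $T^2$ or $T$ according as $\alpha>1$, $\alpha=1$ or $\alpha<1$. This proves the first three cases.

Now let $r<1$, so that also $\alpha<1$. Write
$$
\hat g=\sum_{s=0}^{T-1}g_s,\qquad g_s=\sum_{t=s+1}^T\nabla R_t(x_t)\hat\Phi_{t,s+1}\hat\Gamma_s.
$$
Summing a geometric series gives $\|g_s\|\lesssim1$.

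The summand with $t-s-1=k$ is a product of $k+2$ factors. Each factor is a $C^1$ function of a single state $x_j$ with $j\ge s$, and its derivative has norm $\lesssim1$. Moreover $\|\partial x_j/\partial x_0\|=\|\Phi_{j,0}\|\le Mr^s$. Differentiating one factor leaves at most two blocks of consecutive model Jacobians, and (O) bounds each block. Therefore
$$
\Big\|\frac{\partial g_s}{\partial x_0}\Big\|\lesssim r^s\sum_{k\ge0}(k+2)\alpha^k\lesssim r^s.
$$
Integrate along paths in $\mathcal X$ and write $d=d(x_0,x_0')$. Then
$$
\|\hat g(x_0)-\hat g(x_0')\|\lesssim\sum_{s=0}^{T-1}\min\{1,r^sd\}\lesssim\min\Big\{T,\frac{\log(2+d)}{1-r}\Big\}.
$$
For the last step, at most $1+\log(2+d)/(1-r)$ indices have $r^sd>1$, and the remaining terms sum to at most $1/(1-r)$. Substituting into (8) proves the fourth case.

**Hessian.** Let $f_t(x,\theta)=F(x,\pi_t^\theta(x))$. Its first and second derivatives have norm $\lesssim1$. Fix a unit vector $e\in\mathbb R^p$, and let $\xi_t$ and $\zeta_t$ be the first and second derivatives of $x_t$ with respect to $\theta$ in the direction $e$. They vanish at $t=0$ and satisfy
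$$
\xi_{t+1}=A_t^{cl}\xi_t+\Gamma_te,\qquad
\zeta_{t+1}=A_t^{cl}\zeta_t+\nabla^2f_t\big[(\xi_t,e),(\xi_t,e)\big].
$$
Thus $\|\xi_t\|\lesssim h_t$ and $\|\zeta_t\|\lesssim\sum_{s<t}r^{t-s-1}(1+h_s)^2$. Exchanging the order of summation,
$$
|e^\top\nabla^2J_T\,e|\le L\sum_{t=0}^T\big(\|\xi_t\|^2+\|\zeta_t\|\big)\lesssim\sum_{t=0}^T(1+h_{T-t})(1+h_t)^2.
$$
By Lemma 3 this is $\lesssim\mathsf H$. Since the Hessian is symmetric, part (a) follows on taking expectations.

**Optimality.** The systems of Section 5 satisfy (A2) and their certificates. They satisfy (A1) whenever $L\ge2+M\alpha+\kappa+\Delta$. By (4), $\|A^k\|\ge r^k$, which matches the bound on the transition matrices.

In (5) we have $0\le r_-\le r$ and $r-r_-\gtrsim\Delta$. Hence
$$
r^k-r_-^k\ge r^k\big(1-e^{-k(r-r_-)/r}\big)\gtrsim r^k\min\{1,k\Delta\},
$$
and Lemma 3 shows that the bias is $\gtrsim\mathsf B$.

In (6), if $r\ge1$, every hyperbolic tangent is at least $\tanh(1/(2M))$. This gives the first three variance cases. If $r<1$, then $\tanh(\gamma\sigma r^t)\gtrsim1$ whenever $t-1\le(1+\log\sigma)/\log(1/r)$. Since $\log(1/r)\le(1-r)/\alpha$, the number of such $t$ in $\{1,\dots,T\}$ is
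$$
\gtrsim\min\Big\{T,\frac{\log(2+2\sigma)}{1-r}\Big\}\ge\Lambda.
$$
As $h_t(\alpha)\ge1$, the fourth case follows.

Finally, take $D$ to be the point mass at the origin. By (7) and Lemma 3, the Hessian is $\gtrsim\mathsf H$ once $\epsilon$ is small enough.

For fixed $T$, both $\hat g$ and $\nabla^2J_T$ are continuous in $x_0$. If $D$ is required to have a density, its atoms can therefore be replaced by uniform distributions on small balls. ∎

### A.3 Supporting Lemmas

**Lemma 1 (sharp perturbation bound for matrix products).** *Let $M\ge1$ and $\alpha,\delta>0$. Suppose $\|X_{t-1}\cdots X_s\|\le M\alpha^{t-s}$ for all $s<t$, and $\|E_t\|\le\delta$ for all $t$. Let $r>0$ solve $r(r-\alpha)=\delta(\delta+M\alpha)$. Then for all $s<t$,*
$$
\|(X_{t-1}+E_{t-1})\cdots(X_s+E_s)\|\le(M\alpha+\delta)\,r^{t-s-1}\le Mr^{t-s}.
$$

*Proof.* The second inequality follows from $r\ge\alpha+\delta$. For the first, shift time so that $s=0$. Divide $X_t$, $E_t$, $\alpha$ and $\delta$ by $r$, so that $r=1$. The equation for $r$ then reads
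$$
q:=1-\delta^2=\alpha(1+M\delta)>0.
$$
Put $\beta=\alpha/q=1/(1+M\delta)\in(0,1)$. Then
$$
1-\beta=M\delta\beta,\qquad (1-\beta)q=M\alpha\delta. \tag{9}
$$

Let $y_{t+1}=(X_t+E_t)y_t$. For $t\ge1$ define
$$
e_t=\delta^{-1}E_{t-1}y_{t-1},\qquad a_t=X_{t-1}y_{t-1}=y_t-\delta e_t,\qquad b_t=e_t-\delta y_t.
$$
The expansions of $\|a_t\|^2$ and $\|b_t\|^2$ have the same cross term. Since $\|e_t\|\le\|y_{t-1}\|$,
$$
\|b_t\|^2-\|a_t\|^2=q\big(\|e_t\|^2-\|y_t\|^2\big)\le q\big(\|y_{t-1}\|^2-\|y_t\|^2\big). \tag{10}
$$

We also have $a_t+\delta b_t=qy_t$, so $a_{t+1}=q^{-1}X_t(a_t+\delta b_t)$. Unrolling this recursion from $a_1=X_0y_0$ gives
$$
a_t=q^{-(t-1)}X_{t-1}\cdots X_0\,y_0+\delta\sum_{j=1}^{t-1}q^{-(t-j)}X_{t-1}\cdots X_j\,b_j.
$$
The hypothesis on the products now yields
$$
\|a_t\|\le z_t:=M\alpha\beta^{t-1}\|y_0\|+M\delta\sum_{j=1}^{t-1}\beta^{t-j}\|b_j\|.
$$

By (9), $z_{t+1}=\beta z_t+(1-\beta)\|b_t\|$, which is a convex combination. Convexity of the square, together with (10), $\|a_t\|\le z_t$ and (9), gives
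$$
z_{t+1}^2\le\beta z_t^2+(1-\beta)\|b_t\|^2\le z_t^2+M\alpha\delta\big(\|y_{t-1}\|^2-\|y_t\|^2\big).
$$
So $z_t^2+M\alpha\delta\|y_{t-1}\|^2$ is nonincreasing in $t$. At $t=1$ it equals $M\alpha(M\alpha+\delta)\|y_0\|^2$. Since $y_t=a_t+\delta e_t$, Cauchy–Schwarz gives
$$
\|y_t\|^2\le\big(z_t+\delta\|y_{t-1}\|\big)^2\le\Big(1+\frac{\delta}{M\alpha}\Big)\big(z_t^2+M\alpha\delta\|y_{t-1}\|^2\big)\le(M\alpha+\delta)^2\|y_0\|^2.
$$
Undoing the scaling proves the lemma. ∎

**Lemma 2 (sharp perturbation bound for contraction metrics).** *Let $\alpha,\delta>0$. Suppose $I\preceq W_t\preceq M^2I$, $X_t^\top W_{t+1}X_t\preceq\alpha^2W_t$ and $\|E_t\|\le\delta$ for all $t$. Let $r=\sqrt{(\alpha+M\delta)(\alpha+\delta/M)}$. Then for all $s<t$,*
$$
\|(X_{t-1}+E_{t-1})\cdots(X_s+E_s)\|\le Mr^{t-s}.
$$

*Proof.* Put $\lambda=M\alpha/\delta$ and $V_t=(W_t^{-1}+\lambda^{-1}I)^{-1}$. Diagonalizing $W_t$ and applying Cauchy–Schwarz in each coordinate shows that, for all vectors $a$ and $b$,
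$$
(a+b)^\top V_t(a+b)\le a^\top W_ta+\lambda\|b\|^2.
$$
For $y_{t+1}=X_ty_t+E_ty_t$, it follows that
$$
y_{t+1}^\top V_{t+1}y_{t+1}\le y_t^\top(\alpha^2W_t+\lambda\delta^2I)y_t\le r^2\,y_t^\top V_ty_t.
$$
The last step holds because every eigenvalue $\omega\in[1,M^2]$ of $W_t$ satisfies
$$
(\alpha^2\omega+\lambda\delta^2)\Big(\frac1\omega+\frac1\lambda\Big)=\alpha^2+\delta^2+\alpha\delta\Big(\frac\omega M+\frac M\omega\Big)\le r^2.
$$
The eigenvalues of every $V_t$ lie between $(1+\lambda^{-1})^{-1}$ and $M^2(1+\lambda^{-1})^{-1}$. Iterating and returning to the Euclidean norm proves the claim. ∎

**Lemma 3 (evaluating the sums).** *With $\mathsf B$ and $\mathsf H$ as in Theorem 1 and $h_t=h_t(r)$,*
$$
\mathsf B\lesssim\sum_{k=1}^{T-1}(T-k)r^k\min\{1,k\Delta\}\le\sum_{k=0}^{T-1}(T-k)r^k\min\{1,(k+1)\Delta\}\lesssim\mathsf B,
$$
$$
\mathsf H\lesssim\sum_{t=1}^{T-1}h_{T-t}h_t^2\le\sum_{t=0}^T(1+h_{T-t})(1+h_t)^2\lesssim\mathsf H.
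$$

*Proof.* The middle inequalities are immediate. Let $\omega=\min\{r,1/r\}$. Since $\alpha\le r\lesssim1$, we have $\tau\gtrsim1$ and $1-\omega\asymp|\log r|\asymp|1-r|$. Consequently,
$$
\sum_{k=0}^T\omega^k\lesssim\tau,\qquad \sum_{k=0}^T(k+1)\omega^k\lesssim\tau^2,\qquad \omega^k\gtrsim1\ \text{ for }k\le\tau+1.
$$
In particular, $h_t\asymp\min\{t,\tau\}\max\{1,r\}^t$ for $t\le T$. Set $\ell=\lceil\tau/4\rceil$. Then $\ell\asymp\tau$, and $1\le\ell\le T/2$ because $T\ge2$.

*Case $r\le1$.* The larger bias sum is $\lesssim T\min\{\tau,\tau^2\Delta\}=\mathsf B$. In the smaller one, each $k\in[\ell/2,\ell]$ contributes $\gtrsim T\min\{1,\tau\Delta\}$, and there are $\gtrsim\tau$ such $k$.

Every term of the larger Hessian sum is $\lesssim\tau^3$. Every term of the smaller one with $t\in[T/4,3T/4]$ is $\gtrsim\tau^3$. Both sums are therefore $\asymp T\tau^3=\mathsf H$.

*Case $r>1$.* Substituting $j=T-k$, the larger bias sum is at most
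$$
r^T\min\{1,T\Delta\}\sum_{j=1}^Tj\omega^j\lesssim\mathsf B.
$$
In the smaller one, the terms with $1\le j\le\ell$ have $k\ge T/2$ and $r^k\gtrsim r^T$. They sum to $\gtrsim\ell^2r^T\min\{1,T\Delta\}\asymp\mathsf B$.

The larger Hessian sum is $\lesssim\tau^3\sum_{t=0}^Tr^{T+t}\lesssim\tau^4r^{2T}=\mathsf H$. In the smaller one, take $t=T-j$ with $1\le j\le\ell$. Then $h_j\ge j$ and $h_{T-j}\gtrsim\tau r^T$, so these terms sum to $\gtrsim\ell^2\tau^2r^{2T}\asymp\mathsf H$. ∎
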